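\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\Zy}{\overline{\mathbb{Z}}_y}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Ac}{\mathcal{A}_c}
\newcommand{\Bc}{\mathcal{B}_c}
\newcommand{\Bh}{\hat{\mathcal{B}}_c}
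\newcommand{\Sh}{\hat{\mathcal{S}}_N^{\rho}}
\newcommand{\Srt}{\mathcal{S}_N^{\rho,\tau}}
\newcommand{\ssp}{s_{\mathrm{sp}}}
\newcommand{\rsp}{r_{\mathrm{sp}}}
\newcommand{\usp}{u_{\mathrm{sp}}}
\newcommand{\ysp}{y_{\mathrm{sp}}}
\newcommand{\fP}{f_{\mathrm{P}}}
\newcommand{\hP}{h_{\mathrm{P}}}
\newcommand{\FP}{F_{\mathrm{P}}}
\newcommand{\wP}{w_{\mathrm{P}}}
\newcommand{\xP}{x_{\mathrm{P}}}
\newcommand{\xPs}{x_{\mathrm{P},s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\eps}{\epsilon}

\title{Offset-free model predictive control: a short proof of stability under
  small plant-model mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Kuntz and Rawlings that nonlinear
  offset-free model predictive control (MPC) is robustly exponentially stable,
  on any sublevel set of the optimal cost, when the plant-model mismatch, the
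  initial estimation error, and the setpoint and disturbance increments are
  small enough. The hypotheses are theirs. They include quadratic costs with
  soft output constraints, a terminal control law, continuously differentiable
  dynamics, Lipschitz steady-state targets with constraint backoffs, and a
  Lyapunov function for the estimator. Like the original proof, ours also needs
  the terminal weight to be continuous and the corrected model state to remain
  in the state space. Two examples show that neither condition can be dropped.
  The proof rests on one contraction estimate for a nested family of sets, which
  yields invariance, target tracking, and setpoint tracking together. It also
  applies when the estimator is only known to be robustly globally exponentially
  stable.
\end{abstract}

\section{Introduction}\label{sec:intro}
Offset-free model predictive control (MPC) removes steady-state tracking error
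by adding a constant disturbance to the model and estimating it along with the
state. A target problem converts the disturbance estimate into a steady state,
and a regulator steers the state estimate toward it. When the plant differs from
the model, the tracking error excites the estimator and the estimation error
moves the target, so the two cannot be analyzed one after the other.

The early theory shows that the offset is zero if the closed loop settles. This
was done by \citet{muske} and \citet{pannocchia} for linear models and by
\citet{morari} for nonlinear models. The first general proof that the loop does
settle is Theorem~6 of \citet{kr}, whose report we abbreviate as
KR.\footnote{Numbered references to KR are to version~2 of the extended report.}
Their argument passes through nominal stability, robust stability without
mismatch, a term-by-term quadratic bound on the perturbed cost, a separate
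invariance argument, and a small-gain theorem (KR, Theorems~3--5 and
Propositions~1--7). We know of no other proof.

Related results concern a fixed equilibrium. For state feedback and model errors
that vanish at the equilibrium, stability was proved by \citet{krbeyond} and
\citet{schimperna} with terminal constraints and by \citet{moldenhauer} without
them. For output feedback and exogenous noise, \citet{schiller} prove local
exponential input-to-state stability of MPC with moving horizon estimation.
These results do not involve targets that move with a disturbance estimate.

In this paper, we prove all three parts of the KR theorem from a single one-step
estimate. We use the hypotheses of KR, including two conditions that their proof
relies on but their statement omits (Section~\ref{ssec:correct}). The idea is to
separate three scales. Fix a small \(\eps>0\) and let \(m\in[0,1]\) be
arbitrary. Suppose the tracking error is of order \(m\), the estimation error is
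of order \(\eps m\), and the noise seen by the estimator is of order
\(\eps^2m\), as it is for small mismatch and slowly varying parameters. Each
error is then perturbed only by terms much smaller than its own bound, so both
bounds contract. The case \(m=1\) is invariance, and the same statement for all
\(m\) is exponential stability. No intermediate stability theorem is needed, and
there are no gains to compute or balance. Remark~\ref{rem:credit} identifies the
ideas we borrow.

Section~\ref{sec:prob} describes the controller. Section~\ref{sec:mismatch}
states the theorem and extends it to estimators without a Lyapunov function.
Section~\ref{sec:example} shows that the two unstated conditions are needed, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{app:proof}; it uses only elementary calculus and compactness.

\paragraph{Notation:}
We write \(|\cdot|\) for the Euclidean norm and the induced matrix norm, and
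\(|x|_Q^2:=x^\top Qx\). For a signal \(a\) at time \(k\), we write
\(a^+:=a(k+1)\) and \(\Delta a:=a^+-a\). The class \(\calK\) consists of the
continuous, strictly increasing functions on \([0,\infty)\) that vanish at zero.

\section{Problem statement}\label{sec:prob}
The setting is that of KR. The plant and its model are
\begin{align}
  \xP^+ &= \fP(\xP,u,\wP), & y &= \hP(\xP,u,\wP), \label{eq:plant}\\
  x^+ &= f(x,u,d), & y &= h(x,u,d), \label{eq:model}
\end{align}
with states \(\xP,x\in\bbX\subseteq\real^n\), input \(u\in\bbU\), output
\(y\in\bbY\), plant disturbance \(\wP\in\bbW\), and model disturbance
\(d\in\bbD\), all in Euclidean spaces. The size of \(\wP\) measures the
mismatch. We abbreviate \(z:=(x,u)\), \(F:=(f,h)\), and \(\FP:=(\fP,\hP)\). The
reference \(r=g(u,y)\in\real^{n_r}\) should track a setpoint \(\rsp\), which is
grouped with auxiliary input and output setpoints as \(\ssp:=(\rsp,\usp,\ysp)\).

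\begin{assumption}[Continuity]\label{as:cont}
  The maps \(F:\bbX\times\bbU\times\bbD\to\bbX\times\bbY\),
  \(\FP:\bbX\times\bbU\times\bbW\to\bbX\times\bbY\), and
  \(g:\bbU\times\bbY\to\real^{n_r}\) are continuous and vanish at the origin,
  and \(\FP(\cdot,0)=F(\cdot,0)\) on \(\bbX\times\bbU\).
\end{assumption}

\subsection{Constraints}
The constraint \(u\in\bbU\) is hard. A further constraint
\(\overline c(u,y)\le0\), with \(n_c\) components, is softened in the regulator.
In the target problem it is tightened by a vector of backoffs \(\overline b>0\)
to
\[
  \Zy:=\{(u,y)\in\bbU\times\bbY \mid \overline c(u,y)+\overline b\le0\}.
\]

\begin{assumption}[Constraints]\label{as:cons}
  Each of \(\bbX,\bbY,\bbU,\bbW,\bbD\) is closed and contains the origin, and
  the last three are bounded. The map \(\overline c\) is continuous on
  \(\bbU\times\bbY\), with \(\overline c(0,0)+\overline b<0\).
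\end{assumption}

\subsection{Offset-free model predictive control}
\subsubsection{Steady-state target problem}
The model steady states that meet the setpoint, and the parameters for which
there is one, form the sets
\begin{align*}
  \calZ_O(\rsp,d)
  &:=\{(x,u)\in\bbX\times\bbU \mid F(x,u,d)=(x,y),\ (u,y)\in\Zy,\ g(u,y)=\rsp
    \text{ for some } y\},\\
  \calB
  &:=\{\beta=(\ssp,d)\in\real^{n_r}\times\Zy\times\bbD \mid
    \calZ_O(\rsp,d)\neq\varnothing\}.
\end{align*}
The steady-state target problem (SSTP) minimizes
\(\ell_s(u-\usp,h(x,u,d)-\ysp)\) over \(\calZ_O(\rsp,d)\).

\begin{assumption}[SSTP existence]\label{as:sstp}
  The cost \(\ell_s\) is continuous and nonnegative. For every
  \(\beta\in\calB\), either \(\calZ_O(\rsp,d)\) is compact or the SSTP objective
  is coercive on it.
\end{assumption}

We select a minimizer \(z_s(\beta)=(x_s(\beta),u_s(\beta))\) for each
\(\beta\in\calB\) and put \(y_s(\beta):=h(z_s(\beta),d)\).

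\subsubsection{Regulator}
Let \(\phi(j;x,\bfu,d)\) be the state of \eqref{eq:model} after \(j\) steps from
\(x\), with inputs \(\bfu\in\bbU^N\) and constant \(d\). Given \(N\ge1\) and
\(c_f>0\), the regulator objective and optimal cost are
\begin{align*}
  V_N(x,\bfu,\beta)
  &:=\sum_{j=0}^{N-1}\ell(\phi(j;x,\bfu,d),u(j),\beta)
    +V_f(\phi(N;x,\bfu,d),\beta),\\
  V_N^0(x,\beta)
  &:=\min\{V_N(x,\bfu,\beta)\mid \bfu\in\bbU^N,\
    V_f(\phi(N;x,\bfu,d),\beta)\le c_f\},
\end{align*}
with \(V_N^0:=\infty\) when the problem is infeasible.

\begin{assumption}[Terminal control law]\label{as:term}
  Some \(\kappa_f:\bbX\times\calB\to\bbU\) satisfies
  \begin{equation}\label{eq:term}
    V_f(f(x,\kappa_f(x,\beta),d),\beta)+\ell(x,\kappa_f(x,\beta),\beta)
    \le V_f(x,\beta)\quad\text{whenever } V_f(x,\beta)\le c_f.
  \end{equation}
\end{assumption}

\begin{assumption}[Quadratic costs]\label{as:quad}
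  For positive definite \(Q\), \(R\), and \(P_f(\beta)\), \(\beta\in\calB\), and
  weights \(q_i>0\),
  \begin{align*}
    \ell(x,u,\beta)&=|x-x_s(\beta)|_Q^2+|u-u_s(\beta)|_R^2+\ell_c(x,u,d),
    & V_f(x,\beta)&=|x-x_s(\beta)|_{P_f(\beta)}^2,
  \end{align*}
  where \(\ell_c(x,u,d):=\sum_{i=1}^{n_c}q_i\max\{0,\overline c_i(u,h(x,u,d))\}\)
  is the soft constraint penalty.
\end{assumption}

A feasible problem minimizes a continuous function on a compact set, so it has a
solution. The control law \(\kappa_N(x,\beta)\) is the first input of any
solution.

\subsubsection{State and disturbance estimation}
The estimator is a sequence of maps \(\Phi_k\) that compute
\((\hat x(k),\hat d(k))\in\bbX\times\bbD\) from a prior
\((\overline x,\overline d)\in\bbX\times\bbD\) and the inputs and outputs before
time \(k\). It is designed for the noisy model
\begin{equation}\label{eq:noisy}
  x^+=f(x,u,d)+w,\qquad d^+=d+w_d,\qquad y=h(x,u,d)+v,
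\end{equation}
whose trajectories are required to keep \((x,u,d,y)\) in
\(\bbX\times\bbU\times\bbD\times\bbY\). We write
\[
  \tilde w:=(w,w_d,v),\qquad e=(e_x,e_d):=(x-\hat x,\,d-\hat d),\qquad
  \overline e:=(x(0)-\overline x,\,d(0)-\overline d).
\]

\begin{assumption}[Estimator stability]\label{as:est}
  The estimate at time zero is the prior. There are \(c_1,\dots,c_4>0\) and a
  function \(V_e=V_e(x,d,\hat x,\hat d)\) such that, for every prior and along
  every trajectory of \eqref{eq:noisy},
  \[
    c_1|e|^2\le V_e\le c_2|e|^2,\qquad V_e^+\le V_e-c_3|e|^2+c_4|\tilde w|^2.
  \]
\end{assumption}

These inequalities also hold along finite trajectories, since any such
trajectory can be continued with zero noise and the estimator is causal.

\section{Offset-free MPC under mismatch}\label{sec:mismatch}
We now apply the controller to the plant \eqref{eq:plant}, with time-varying
parameters \(\alpha:=(\ssp,\wP)\).

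\subsection{Target selection under mismatch}
The next two assumptions are Assumptions~8 and~9 of KR. The first of them
contains their Assumption~7.

\begin{assumption}[Mismatch corrections]\label{as:mis}
  There are compact sets \(\Ac\subseteq\real^{n_r}\times\Zy\times\bbW\) and
  \(\Bc\subseteq\calB\), both containing the origin, a continuous map
  \((\xPs,d_s):\Ac\to\bbX\times\bbD\), and \(\delta_0>0\) with the following
  properties.
  \begin{enumerate}[(a)]
  \item The compact set
    \(\Bh:=\{(\ssp,\hat d)\mid \hat d\in\bbD,\ |\hat d-d|\le\delta_0
    \text{ for some }(\ssp,d)\in\Bc\}\), which contains \(\Bc\), lies in
    \(\calB\), and \(z_s\) is Lipschitz on it.
  \item For \(\alpha=(\ssp,\wP)\in\Ac\), the only pair
    \((\xP,d)\in\bbX\times\bbD\) with \(\beta=(\ssp,d)\in\calB\) and
    \begin{equation}\label{eq:match}
      \FP(\xP,u_s(\beta),\wP)=(\xP,y_s(\beta))
    \end{equation}
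    is \((\xPs(\alpha),d_s(\alpha))\).
  \item For \(\alpha=(\ssp,\wP)\in\Ac\), we have \((\ssp,d_s(\alpha))\in\Bc\)
    and \((\ssp,0)\in\Ac\).
  \end{enumerate}
\end{assumption}

We put \(\Ac(\delta):=\{(\ssp,\wP)\in\Ac\mid|\wP|\le\delta\}\).

\begin{assumption}[Differentiability]\label{as:diff}
  The maps \(F\) and \(g\) are continuously differentiable, and
  \(\partial_z\FP\) exists and is continuous in \((z,\wP)\).
\end{assumption}

As in KR (proof of Proposition~6), we take this to mean that each map extends,
with the stated regularity, to all real values of the differentiated variables.
In particular, \(f\), \(h\), and \(g\) are Lipschitz on bounded sets. We may
assume \(\FP(z,0)=F(z,0)\) for all real \(z\), because adding
\(F(z,0)-\FP(z,0)\) to the extension of \(\FP\) changes nothing on
\(\bbX\times\bbU\).

\subsection{Correcting the model state under mismatch}\label{ssec:correct}
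A \emph{closed-loop trajectory} is generated from \(\xP(0)\in\bbX\), a prior,
and a sequence \(\alpha(k)\in\Ac\) by the plant, the estimator, and the feedback
\[
  u=\kappa_N(\hat x,\hat\beta),\qquad\hat\beta:=(\ssp,\hat d).
\]
It continues for as long as the SSTP and the regulator are feasible. Along it,
we define the \emph{corrected} model variables
\begin{equation}\label{eq:corrected}
  d:=d_s(\alpha),\qquad\beta:=(\ssp,d),\qquad
  x:=\xP-p(\alpha),\quad\text{where } p(\alpha):=\xPs(\alpha)-x_s(\beta).
\end{equation}
We then let \eqref{eq:noisy} \emph{define} the noise \(\tilde w\), and we
measure \(e\) and \(V_e\) against these \(x\) and \(d\). The target- and
setpoint-tracking errors are \(\delta\hat x:=\hat x-x_s(\hat\beta)\) and
\(\delta r:=g(u,y)-\rsp\).

Two conditions are used in KR without appearing among the numbered assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item The terminal weight \(P_f\) is continuous on \(\Bh\).
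\item The trajectories considered keep the corrected state \(x\) in \(\bbX\).
\end{enumerate}
Condition (C1) is invoked in their proofs of Theorem~4 and Propositions~2, 4,
and~7, and their construction of \(P_f\) satisfies it. Condition (C2) says that
the corrected variables form a trajectory of \eqref{eq:noisy}, which is taken
for granted in their Section~6.2. It is automatic if \(\bbX=\real^n\) or
\(p\equiv0\). The theorem is false if either condition is simply removed
(Section~\ref{sec:example}).

\subsection{Main result}
The following is Definitions~6 and~7 of KR, specialized to this closed
loop.\footnote{KR reserve the term RPI for closed sets, but prove and use only
  invariance of the set \(\Srt\) below. That set is closed if \(V_e\) is lower
  semicontinuous, since \(\Sh\) is the projection of a closed set along the
  compact factor \(\bbU^N\).}

\begin{definition}[Joint robust stability]\label{def:res}
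  Given \(\delta_w,\delta_\alpha>0\), a closed-loop trajectory is
  \emph{admissible} if it satisfies (C2), \(\alpha(k+1)\in\Ac(\delta_w)\), and
  \(|\Delta\alpha(k)|\le\delta_\alpha\) for all \(k\ge0\). A set \(\calS\) of
  points \((x,\alpha,\hat x,\hat\beta)\) is \emph{robustly positive invariant}
  (RPI) if every admissible trajectory starting in \(\calS\) is defined for all
  time and stays in \(\calS\). The closed loop is \emph{robustly exponentially
    stable} (RES) on \(\calS\) with respect to signals \((\zeta_1,\zeta_2)\) if
  there are \(c>0\), \(\lambda\in(0,1)\), and \(\gamma\in\calK\) such that all
  these trajectories satisfy
  \begin{equation}\label{eq:res}
    |(\zeta_1(k),e(k))|\le c\lambda^k|(\zeta_2(0),\overline e)|
    +\sum_{i=0}^k\lambda^i\gamma(|\Delta\alpha(k-i)|),\qquad k\ge0.
  \end{equation}
\end{definition}

For \(\rho,\tau>0\), let
\begin{align*}
  \Sh&:=\{(\hat x,\hat\beta)\in\bbX\times\Bh\mid V_N^0(\hat x,\hat\beta)\le\rho\},\\
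  \Srt&:=\{(x,\alpha,\hat x,\hat\beta)\in\bbX\times\Ac\times\Sh\mid
        V_e(x,d_s(\alpha),\hat x,\hat d)\le\tau\},
\end{align*}
where \(\alpha\) and \(\hat\beta\) share the same \(\ssp\). We can now state
Theorem~6 of KR (see Appendix~\ref{app:proof} for the proof).

\begin{theorem}[Offset-free stability]\label{thm:main}
  Let Assumptions~\ref{as:cont}--\ref{as:diff} and \textup{(C1)} hold. For every
  \(\rho>0\) there are \(\tau,\delta_w,\delta_\alpha>0\) such that, for
  admissible trajectories (which by definition satisfy \textup{(C2)}),
  \begin{enumerate}[(a)]
  \item \(\Srt\) is RPI;
  \item the closed loop is RES on \(\Srt\) with respect to
    \((\delta\hat x,\delta\hat x)\);
  \item the closed loop is RES on \(\Srt\) with respect to
    \((\delta r,\delta\hat x)\).
  \end{enumerate}
\end{theorem}

\begin{remark}
  If \(\Delta\alpha(k)\to0\), the right side of \eqref{eq:res} tends to zero.
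  The offset \(\delta r\) then vanishes along the trajectories of
  Theorem~\ref{thm:main}, even though the mismatch \(\wP\) persists.
\end{remark}

\begin{remark}\label{rem:credit}
  With \(W:=\max\{\sqrt{V_N^0/\rho},\sqrt{V_e/\tau}\}\), the proof amounts to
  the inequality
  \[
    W^+\le\lambda\max\{W,\ \sigma(|\Delta\alpha|)/\tau\}\quad\text{on }\Srt
  \]
  for some \(\sigma\in\calK\). Maxima of rescaled Lyapunov functions are
  classical in small-gain theory \citep{jiang,noroozi}, and \citet{schiller} use
  a closely related maximum for output-feedback MPC. Our two preliminary
  propositions are known arguments, reproved here. The first is the shifted
  input sequence \citep{mayne} with the margin provided by a sublevel terminal
  set \citep{allan}. The second is the mean value bound of \citet{krbeyond} and
  KR. Comparing two predictions under the same inputs is also standard, and
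  \citet{moldenhauer} likewise bound relative cost changes by relative
  perturbations. The simplification here is to make that comparison only once,
  uniformly in the scale \(m\), which settles feasibility, invariance, and decay
  together. It also accounts for the penalty \(\ell_c\), which is merely
  continuous; the corresponding estimate in KR (Proposition~7) is written out
  for the quadratic terms only.
\end{remark}

KR list the removal of the estimator Lyapunov function as future work, because
optimization-based estimators are typically only known to be \emph{robustly
  globally exponentially stable} (RGES); see \citet{allanfie}. This means that,
for some \(c_{e,1},c_{e,2}>0\) and \(\lambda_e\in(0,1)\),
\begin{equation}\label{eq:rges}
  |e(k)|\le E(k):=c_{e,1}\lambda_e^k|\overline e|
  +c_{e,2}\sum_{j=1}^k\lambda_e^{j-1}|\tilde w(k-j)|
\end{equation}
for every prior and every trajectory of \eqref{eq:noisy}. Our proof covers this
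case (see Appendix~\ref{app:cor}).

\begin{corollary}[RGES estimators]\label{cor:rges}
  In the hypotheses of Theorem~\ref{thm:main}, replace Assumption~\ref{as:est}
  by \eqref{eq:rges}. For every \(\rho>0\) there are
  \(\tau,\delta_w,\delta_\alpha,c>0\), \(\lambda\in(0,1)\), and
  \(\gamma\in\calK\) such that each admissible trajectory with
  \((\hat x(0),\hat\beta(0))\in\Sh\) and \(c_{e,1}^2|\overline e|^2\le\tau\) is
  defined for all time, keeps \((\hat x,\hat\beta)\) in \(\Sh\), and satisfies
  \eqref{eq:res} for \((\zeta_1,\zeta_2)=(\delta\hat x,\delta\hat x)\) and
  \((\delta r,\delta\hat x)\).
\end{corollary}

\section{Examples}\label{sec:example}
The following scalar systems satisfy Assumptions~\ref{as:cont}--\ref{as:diff}
and show that Theorem~\ref{thm:main}(a) needs both (C1) and (C2). In each, take
\(\bbD=\{0\}\), \(g(u,y)=y\), \(\overline c\equiv-2\), \(\overline b=1\),
\(\ell_s\equiv0\), \(N=Q=R=1\), \(c_f=2\), and \(V_e=|e|^2\).

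\begin{example}[Discontinuous terminal weight]
  Let the plant and the model both be \(x^+=x+u\), \(y=x\), with
  \(\bbX=\bbY=\real\), \(\bbU=[-1,1]\), \(\bbW=\{0\}\), and
  \(\Ac=\Bc=[-1,1]\times\{0\}^3\). Then \(z_s=(\rsp,0)\) and \(\xPs=\rsp\), and
  the estimator \(\hat x^+=y+u\) has \(e_x^+=w-v\). Set \(P_f=2\) for \(\rsp=0\)
  and \(P_f=2+2/\rsp^2\) otherwise. Inequality \eqref{eq:term} holds with
  \(\kappa_f=\rsp-x\) on the terminal set. From \(x=\hat x=2\) and \(\rsp=0\),
  the only feasible input is \(u=-1\), so \(V_N^0=7\) and \(\hat x^+=1\). If
  \(\rsp^+=-t\) with \(t\in(0,1]\), every input at the next step gives a
  terminal cost of at least \(2t^2+2>c_f\). For \(\rho=7\), arbitrarily small
  setpoint changes therefore destroy feasibility.
\end{example}

\begin{example}[Corrected state outside \(\bbX\)]
  Let \(\bbX=[0,\infty)\), \(\bbW=[0,1]\), and \(\bbU=\bbY=\{0\}\), with plant
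  \(\xP^+=\wP\), model \(x^+=0\), and estimator \(\hat x^+=0\). Take \(P_f=1\),
  \(\Bc=\{0\}\), and \(\Ac=\{0\}^3\times\bbW\). Then \(x_s=0\) and
  \(\xPs=\wP\), so the corrected state obeys \(x^+=-\Delta\wP\). Starting from
  the origin, any increase in \(\wP\) takes \(x\) out of \(\bbX\), and hence
  takes the trajectory out of \(\Srt\).
\end{example}

\section{Conclusions}\label{sec:conclusion}
Under the hypotheses of KR, including (C1) and (C2), stability of offset-free
MPC for small mismatch follows from an invariance argument that is uniform
across scales. The argument uses the estimator only through a scalar error
bound, which is why an RGES estimator suffices. As in KR, the tolerances
\(\tau\), \(\delta_w\), and \(\delta_\alpha\) are shown to exist but are not
quantified, and nonquadratic tracking costs are not treated.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
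We assume the hypotheses of the theorem and fix \(\rho>0\).
Proposition~\ref{prop:nominal} gives the nominal margins,
Proposition~\ref{prop:noise} bounds the noise, and Proposition~\ref{prop:step}
is the contraction. By (C1) and compactness, the eigenvalues of \(P_f\) on
\(\Bh\) lie between two positive constants.

\subsection{Nominal cost decrease}
\begin{proposition}\label{prop:nominal}
  Let \(a:=\max\{1,\rho/c_f\}\). There is \(\mu\in(0,1)\) with the following
  property. For each \((x,\beta)\in\Sh\), we have
  \(V_N^0(x,\beta)\le aV_f(x,\beta)\), and some \(\tilde\bfu\in\bbU^N\)
  satisfies
  \begin{equation}\label{eq:nominal}
    V_N(\overline x^+,\tilde\bfu,\beta)\le(1-\mu)V_N^0(x,\beta),\qquad
    V_f(\phi(N;\overline x^+,\tilde\bfu,d),\beta)\le(1-\mu)c_f,
  \end{equation}
  where \(\overline x^+:=f(x,\kappa_N(x,\beta),d)\).
\end{proposition}
\begin{proof}
  If \(V_f(x,\beta)\le c_f\), applying \(\kappa_f\) for \(N\) steps is feasible,
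  and summing \eqref{eq:term} gives \(V_N^0\le V_f\). Otherwise
  \(V_N^0\le\rho\le aV_f\). Since \(Q\) is positive definite and \(P_f\) is
  bounded, we can choose \(\mu\in(0,1)\) with \(\ell\ge\mu aV_f\) on
  \(\bbX\times\bbU\times\Bh\). Form \(\tilde\bfu\) from the optimal sequence by
  deleting the first input and appending \(\kappa_f(x_N^0,\beta)\), where
  \(x_N^0\) is the optimal terminal state. By \eqref{eq:term}, the cost falls by
  at least \(\ell(x,\kappa_N(x,\beta),\beta)\ge\mu V_N^0(x,\beta)\), and the new
  terminal cost is at most \((1-\mu)V_f(x_N^0,\beta)\le(1-\mu)c_f\).
\end{proof}

We decrease \(\mu\), if necessary, so that \(\mu\le c_3/c_2\). Along closed-loop
trajectories satisfying (C2), Assumption~\ref{as:est} then gives
\begin{equation}\label{eq:est}
  c_1|e|^2\le V_e,\qquad V_e(0)\le c_2|\overline e|^2,\qquad
  V_e^+\le(1-\mu)V_e+c_4|\tilde w|^2.
\end{equation}
We make no other use of that assumption.

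\subsection{Estimator noise bound}
\begin{proposition}\label{prop:noise}
  There is \(\sigma\in\calK\) with the following property. For all
  \(c_z,\theta>0\) there is \(\delta_1>0\) such that the corrected variables
  \eqref{eq:corrected} satisfy
  \[
    |(\tilde w,\Delta\ssp)|\le\theta|z-z_s(\beta)|+\sigma(|\Delta\alpha|)
  \]
  whenever \(|z-z_s(\beta)|\le c_z\) and \(\alpha,\alpha^+\in\Ac(\delta_1)\).
\end{proposition}
\begin{proof}
  For \(\alpha\in\Ac\), \(\beta=(\ssp,d_s(\alpha))\), and a deviation \(\xi\),
  define
  \[
    G(\xi,\alpha):=\FP\big((\xPs(\alpha),u_s(\beta))+\xi,\wP\big)
    -F\big(z_s(\beta)+\xi,d_s(\alpha)\big)-(p(\alpha),0).
  \]
  By \eqref{eq:noisy} and \eqref{eq:corrected},
  \((w,v)=G(z-z_s(\beta),\alpha)+(p(\alpha)-p(\alpha^+),0)\) and
  \(w_d=d_s(\alpha^+)-d_s(\alpha)\). The map
  \(\alpha\mapsto(p(\alpha),d_s(\alpha),\ssp)\) is continuous on the compact set
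  \(\Ac\), so it has a modulus of continuity \(\sigma\in\calK\).\footnote{If
    \(\omega(t)\) is the largest change of the map over distances at most \(t\),
    take \(\sigma(t):=t+\int_1^2\omega(st)\,ds\).} Hence
  \begin{equation}\label{eq:split}
    |(\tilde w,\Delta\ssp)|\le|G(z-z_s(\beta),\alpha)|+\sigma(|\Delta\alpha|).
  \end{equation}

  We claim that \(G(\cdot,\alpha)\equiv0\) when \(\wP=0\). In that case
  \eqref{eq:match} and \(\FP(\cdot,0)=F(\cdot,0)\) give
  \((\xPs(\alpha),u_s(\beta))\in\calZ_O(\rsp,0)\), so \((\ssp,0)\in\calB\). The
  pair \((x_s(\ssp,0),0)\) then solves \eqref{eq:match}. By uniqueness,
  \(d_s(\alpha)=0\) and \(p(\alpha)=0\), which proves the claim.

  The derivative \(\partial_\xi G\) is continuous, so the points
  \((\xi,\alpha)\) with \(|\xi|\le c_z\), \(\alpha\in\Ac\), and
  \(|\partial_\xi G|\ge\theta\) form a compact set. None of them has \(\wP=0\),
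  so all have \(|\wP|>\delta_1\) for some \(\delta_1>0\). Also \(G(0,\alpha)=0\)
  by \eqref{eq:match}. For \(\alpha\in\Ac(\delta_1)\) and \(|\xi|\le c_z\), the
  mean value inequality thus gives \(|G(\xi,\alpha)|\le\theta|\xi|\). Substitute
  this into \eqref{eq:split}.
\end{proof}

\subsection{Contraction at every scale}
Let \(\lambda:=\sqrt{1-\mu/2}\). Given \(\eps>0\), we say that the closed loop
is \emph{within scale \(m\)} at a given time if
\[
  \hat\beta\in\Bh,\qquad V_N^0(\hat x,\hat\beta)\le\rho m^2,\qquad
  V_e\le\eps^2m^2.
\]

\begin{proposition}\label{prop:step}
  There are \(\eps,\delta_1,C>0\) such that the following holds along each
  closed-loop trajectory that satisfies \textup{(C2)} and keeps \(\alpha\) in
  \(\Ac(\delta_1)\). Suppose that at time \(k\) the closed loop is within scale
  \(m\in[0,1]\) and \(\sigma(|\Delta\alpha|)\le\eps^2m\). Then
  \(|(\delta\hat x,\delta r,e)|\le Cm\) at time \(k\), and the closed loop is
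  within scale \(\lambda m\) at time \(k+1\).
\end{proposition}
\begin{proof}
  Let \(\eps\in(0,1]\). We write \(O(t)\) for a quantity of norm at most a
  constant times \(t\), where the constant depends only on \(\rho\) and the data
  in the assumptions. We write \(o(1)\) for a quantity bounded by a function of
  \(\eps\) alone that tends to zero with \(\eps\). Both bounds are thus uniform
  in \(m\), \(k\), and the trajectory, and so is each of the finitely many
  requirements below that \(\eps\) be small. Every state, input, and output that
  appears is within \(O(1)\) of a target value for a parameter in \(\Bh\).
  Lipschitz and uniform continuity are therefore used only on fixed compact
  sets.

  \medskip\noindent\textbf{Noise:}
  The first stage cost is at most \(\rho m^2\), so
  \((\hat x,u)-z_s(\hat\beta)=O(m)\). By \eqref{eq:est}, \(e=O(\eps m)\). Since
  \(\beta,\hat\beta\in\Bh\) differ by \((0,e_d)\) and \(z_s\) is Lipschitz
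  there, \(|z-z_s(\beta)|\le c_zm\) for a constant \(c_z>0\) independent of
  \(\eps\). Take \(\delta_1\) from Proposition~\ref{prop:noise} with this
  \(c_z\) and \(\theta:=\eps^2\). Then
  \[
    (\tilde w,\Delta\ssp)=O(\eps^2m).
  \]
  It follows that \(y-y_s(\beta)=h(z,d)-h(z_s(\beta),d)+v=O(m)\), and so
  \(\delta r=g(u,y)-g(u_s(\beta),y_s(\beta))=O(m)\). This proves
  \((\delta\hat x,\delta r,e)=O(m)\).

  \medskip\noindent\textbf{Estimator:}
  By \eqref{eq:est}, for small \(\eps\),
  \begin{equation}\label{eq:Ve}
    V_e^+\le\big(1-\mu+O(\eps^2)\big)\eps^2m^2\le\eps^2(\lambda m)^2.
  \end{equation}
  Hence \(e^+=O(\eps m)\). For small \(\eps\) this gives \(|e_d^+|\le\delta_0\),
  and since \(\beta^+\in\Bc\) and \(\hat d^+\in\bbD\), we have
  \(\hat\beta^+\in\Bh\). With \(\overline x^+:=f(\hat x,u,\hat d)\), we also
  have
  \begin{equation}\label{eq:pert}
    \begin{aligned}
      \hat x^+-\overline x^+&=f(x,u,d)-f(\hat x,u,\hat d)+w-e_x^+=O(\eps m),\\
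      \hat\beta^+-\hat\beta&=(\Delta\ssp,\ w_d+e_d-e_d^+)=O(\eps m).
    \end{aligned}
  \end{equation}

  \medskip\noindent\textbf{Regulator:}
  Take \(\tilde\bfu\) from Proposition~\ref{prop:nominal} at
  \((\hat x,\hat\beta)\). We compare the costs
  \(V_N(\overline x^+,\tilde\bfu,\hat\beta)\) and
  \(V_N(\hat x^+,\tilde\bfu,\hat\beta^+)\) of the two predictions
  \[
    x_j:=\phi(j;\overline x^+,\tilde\bfu,\hat d),\qquad
    x_j':=\phi(j;\hat x^+,\tilde\bfu,\hat d^+),\qquad 0\le j\le N.
  \]
  The first cost is at most \(\rho m^2\), so every \(x_j-x_s(\hat\beta)\) and
  \(\tilde u(j)-u_s(\hat\beta)\) is \(O(m)\). By \eqref{eq:pert}, Lipschitz
  continuity of \(f\) (applied \(j\) times) and of \(z_s\), and uniform
  continuity of \(P_f\),
  \[
    x_j'-x_j=O(\eps m),\qquad z_s(\hat\beta^+)-z_s(\hat\beta)=O(\eps m),\qquad
    P_f(\hat\beta^+)-P_f(\hat\beta)=o(1).
  \]
  Each of the \(2N+1\) quadratic terms of the first cost has the form
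  \(|\xi|_M^2\) with \(\xi=O(m)\) and \(M=O(1)\). Its counterpart in the second
  cost is
  \[
    |\xi+O(\eps m)|^2_{M+o(1)}=|\xi|_M^2+o(1)\,m^2.
  \]

  Each penalty term also grows by at most \(o(1)\,m^2\). Indeed, the continuous
  map \(\overline c(u,h(x,u,d))\) is at most \(-\overline b<0\) on the compact
  set \(\{(z_s(s',d'),d')\mid(s',d')\in\Bh\}\), so \(\ell_c\) vanishes within a
  fixed distance of that set. The point \((x_j',\tilde u(j),\hat d^+)\) is
  within \(O(m)\) of the set. Its penalty is therefore zero if \(m\le m_*\), for
  some \(m_*>0\) independent of \(\eps\). If \(m>m_*\), uniform continuity of
  \(\ell_c\) bounds the growth by \(o(1)\), which is at most
  \(o(1)\,m^2/m_*^2\).

  Adding these changes to \eqref{eq:nominal} gives, for small \(\eps\),
  \begin{align*}
    V_f(x_N',\hat\beta^+)&\le(1-\mu)c_f+o(1)\le c_f,\\
    V_N(\hat x^+,\tilde\bfu,\hat\beta^+)
    &\le\big((1-\mu)\rho+o(1)\big)m^2\le\rho(\lambda m)^2.
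  \end{align*}
  Thus \(\tilde\bfu\) is feasible at \((\hat x^+,\hat\beta^+)\), and
  \(V_N^0(\hat x^+,\hat\beta^+)\le\rho(\lambda m)^2\). Together with
  \eqref{eq:Ve} and \(\hat\beta^+\in\Bh\), this is the claim.
\end{proof}

\subsection{Robust stability under mismatch}
Take \(\eps,\delta_1,C\) from Proposition~\ref{prop:step}. Set \(\tau:=\eps^2\)
and \(\delta_w:=\delta_1/2\), and choose \(\delta_\alpha\in(0,\delta_1/2]\) with
\(\sigma(\delta_\alpha)\le\tau\). Consider an admissible trajectory starting in
\(\Srt\). It keeps \(\alpha\) in \(\Ac(\delta_1)\), including at time zero,
where \(|\wP(0)|\le|\wP(1)|+\delta_\alpha\le\delta_1\). Define
\begin{align*}
  W_0&:=\max\Big\{\sqrt{V_N^0(\hat x(0),\hat\beta(0))/\rho},\
       \sqrt{V_e(0)/\tau}\Big\},\\
  m_k&:=\max\Big\{\lambda^kW_0,\ \max_{0\le i\le k}
       \lambda^i\sigma(|\Delta\alpha(k-i)|)/\tau\Big\}.
\end{align*}
Then \(m_k\le1\), \(\sigma(|\Delta\alpha(k)|)\le\eps^2m_k\), and
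\(\lambda m_k\le m_{k+1}\), and the closed loop starts within scale \(m_0\). By
Proposition~\ref{prop:step} and induction, it is within scale \(m_k\) at every
time \(k\), and
\begin{equation}\label{eq:final}
  |(\delta\hat x(k),\delta r(k),e(k))|\le Cm_k.
\end{equation}

\paragraph{Part (a):}
Being within scale \(m_k\le1\) makes both optimization problems feasible and,
with (C2), places \((x,\alpha,\hat x,\hat\beta)\) in \(\Srt\).

\paragraph{Parts (b) and (c):}
The bounds \(V_N^0\le aV_f\) and \(V_e(0)\le c_2|\overline e|^2\) give
\(W_0\le C'|(\delta\hat x(0),\overline e)|\) for a constant \(C'\) independent
of the trajectory. Bounding the maximum \(m_k\) by a sum in \eqref{eq:final}
yields \eqref{eq:res} for both \(\zeta_1=\delta\hat x\) and
\(\zeta_1=\delta r\), with \(c:=CC'\) and \(\gamma:=C\sigma/\tau\). \qed

\section{Proof of Corollary~\ref{cor:rges}}\label{app:cor}
The bound in \eqref{eq:rges} obeys \(E^+=\lambda_eE+c_{e,2}|\tilde w|\). By
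convexity of the square,
\[
  (E^+)^2\le\lambda_eE^2+\frac{c_{e,2}^2}{1-\lambda_e}|\tilde w|^2.
\]
The sequence \(V_e(k):=E(k)^2\) therefore satisfies \eqref{eq:est} with
\(c_1=1\), \(c_2=c_{e,1}^2\), \(c_4=c_{e,2}^2/(1-\lambda_e)\), and any
\(\mu\le1-\lambda_e\). Appendix~\ref{app:proof} uses \(V_e\) only as a sequence
of numbers satisfying \eqref{eq:est} and \(V_e(0)\le\tau\), so it applies
unchanged. \qed

\end{document}
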